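\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\xb}{\bar x}
\newcommand{\xba}{{\bar x^\ast}}
\newcommand{\B}{{\cal B}}
\newcommand{\U}{{\cal U}}
\newcommand{\V}{{\cal V}}
\newcommand{\M}{{\cal M}}
\newcommand{\N}{{\cal N}}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\epi}{\mathrm{epi}\,}
\newcommand{\ri}{\mathrm{ri}\,}
\newcommand{\inn}{\mathrm{int}\,}
\newcommand{\rge}{\mathrm{rge}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\varco}{\mathrm{var\,co}}
\newcommand{\tilt}{\mathrm{tilt}}
\newcommand{\dd}{\mathrm{d}^2}
\newcommand{\los}{\underline{\varsigma}}
\newcommand{\ups}{\overline{\varsigma}}
\newcommand{\loQ}{\underline{Q}}
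\newcommand{\upQ}{\overline{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Strict complementarity decides variational convexity of prox-regular functions, with applications to composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} Variational convexity of a prox-regular function on $\R^n$ is known to be determined by the tangent spaces to the graph of its subgradient mapping. We prove that it suffices to inspect the strictly complementary pairs, where the subgradient lies in the relative interior of the subdifferential, and the directions orthogonal to the subdifferential. The part of the graph ignored by this test can have positive measure. As a consequence we characterize variational convexity and tilt-stability of $g\circ F$, with $F$ of class $C^2$, in terms of $g$ and $F$, provided that $g\circ F$ is prox-regular and proximal multipliers exist. In particular, consider a $C^2$ program with a constraint $\Phi(x)\in K$, where $K$ is any closed convex subset of a separable Banach space and metric subregularity holds. A stationary point is a tilt-stable minimizer if and only if the classical second-order necessary condition holds with a uniform positive margin at all nearby stationary points of the tilted programs. Neither nondegeneracy nor second-order regularity of $K$ is assumed. For convex $g$ on $\R^m$ and under Robinson's constraint qualification, we also determine the best lower estimate for the exact bound of variational convexity which uses only the derivatives of $F$ up to order two at the reference point.
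}

\section{Introduction}

A lower semicontinuous (lsc) function $f:\R^n\to\oR:=(-\infty,\infty]$ is {\em variationally convex} at a point for a subgradient if, near this pair, its values and subgradients agree with those of a convex minorant. The notion is due to Rockafellar \cite{Ro19,Ro25}, and its strong form is closely tied to the {\em tilt-stable} minimizers of Poliquin and Rockafellar \cite{PolRo98}. For prox-regular functions, Gfrerer \cite{Gfr24} proved that variational convexity is decided at those points where the $f$-attentive graph of $\partial f$ has a tangent space. He also expressed its exact bound by the limits of these spaces, i.e., by the subspace containing (SC) derivative introduced in \cite{GfrOut22}. Related results for quadratic bundles can be found in \cite{KMPV25}.

In optimization, $f$ is usually a composition $g\circ F$, and one asks for criteria in terms of $g$ and $F$. Without a nondegeneracy assumption, characterizations of tilt-stability have been obtained for nonlinear programs \cite{GfrMo15,ChHiNg18}, second-order cone programs \cite{BeGfrMo19} and classes of semidefinite programs \cite{LiPaBi24}. Mordukhovich, Tang and Wang \cite{MoTaWa25} treat convex functions $g$ which are parabolically regular and satisfy some further conditions. For general $g$ there are two obstacles. The first is that multipliers are not unique. The second appears already for plain optimality: the second-order necessary conditions of Kawasaki \cite{Ka88} and Cominetti \cite{Co90} measure curvature only along parabolas, and their strict versions are in general not sufficient. This gap is usually closed by assuming second-order or parabolic regularity \cite{BoCoSh99,BoSh00,MoMoSa21}, which can fail, e.g., in semi-infinite programming.

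The main result of this paper, Theorem \ref{ThMain}, shows that variational convexity of a prox-regular function is decided by a small and well-behaved part of the graph of $\partial f$. It is enough to test the pairs $(x,x^*)$ for which $x^*$ belongs locally to the relative interior of $\partial f(x)$, to use only directions orthogonal to $\partial f(x)$, and to move along parabolas. In addition, a null set may be discarded from each of the strata on which $\partial f(x)$ has constant dimension. Gfrerer and Outrata \cite[Section 2.3]{GfrOut26} remark that in many cases the points with a tangent space are related to such strictly complementary pairs, and for partly smooth functions tilt-stability at such a pair is governed by the active manifold \cite{LewZh13}. In general, however, there is no active manifold, and a part of the graph having positive measure may carry vertical tangent directions which are not parallel to the subdifferential. The essential step of our proof shows that, whenever the second-order test fails, it also fails outside this Cantor-type part.

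On the strata, both obstacles disappear almost everywhere. This leads to Theorem \ref{ThComp}, a neighborhood-based characterization of variational convexity of $g\circ F$ by the Hessian of the Lagrangian and the classical curvature term. It requires that $g\circ F$ be prox-regular and that proximal multipliers exist, but $g$ may be nonconvex and discontinuous. For convex $g$ both requirements follow from metric subregularity. In Corollary \ref{CorConic} we conclude that, for conic and semi-infinite programs under this qualification condition, the classical necessary condition becomes sufficient as soon as it holds at all nearby stationary points of the tilted programs.

Nearby points cannot be avoided here, because the derivatives of $F$ up to order two at the reference point do not determine tilt-stability even in nonlinear programming \cite{GfrMo15}. For convex $g$ on $\R^m$ and under Robinson's constraint qualification, Theorem \ref{ThPoint} identifies the best bound which these derivatives do determine. It is given by a limit construction on $g$ and, unlike the polyhedral result in \cite{GfrMo15}, is not a closed formula.

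Section 2 collects the notions and known results we need. In Section 3 we develop second-order calculus along the strata, and Section 4 contains the main result. Sections 5 and 6 are devoted to neighborhood-based and point-based characterizations for composite functions, respectively.

We write $\B_\epsilon(x)$ for the open ball with center $x$ and radius $\epsilon$, $\ri C$ for the relative interior of a convex set $C$, $\delta_C$ for its indicator function and ${\cal H}^k$ for the $k$-dimensional Hausdorff measure. A mapping has a {\em second-order expansion} at $u_0$ if it differs from a polynomial of degree at most two by $o(\norm{u-u_0}^2)$.

\section{Preliminaries from variational analysis}

The regular and the limiting subdifferential are denoted by $\widehat\partial f$ and $\partial f$, cf. \cite{RoWe98}. For $\rho\in\R$ we put $\gph\partial_\rho f:=\{(x,x^*)\in\gph\partial f\mv f(x)<\rho\}$.

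\begin{definition}[cf. \cite{Ro25,Gfr24}]
Let $s\in\R$. An lsc function $f:\R^n\to\oR$ is {\em variationally $s$-convex} at $\xb$ for $\xba\in\partial f(\xb)$ if there are an open convex neighborhood $U\times V$ of $(\xb,\xba)$, a real $\rho>f(\xb)$ and an lsc function $\widehat f$ such that $\widehat f-\frac s2\norm{\cdot}^2$ is convex on $U$ and
\begin{equation}\label{EqG}
\begin{gathered}
\widehat f\leq f\mbox{ on }U,\qquad G:=\gph\partial_\rho f\cap(U\times V)=\gph\partial\widehat f\cap(U\times V),\\
f(x)=\widehat f(x)\mbox{ for all }(x,x^*)\in G.
\end{gathered}
\end{equation}
The supremum of all such $s$ is the {\em exact bound} $\varco(f;\xb|\xba)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{Ro25}}]\label{ThRock}
For an lsc function $f$, a pair $(\xb,\xba)\in\gph\partial f$ and $s\in\R$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $f$ is variationally $s$-convex at $\xb$ for $\xba$.
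\item[(ii)] For some neighborhood $U'\times V'$ of $(\xb,\xba)$ and some $\rho'>f(\xb)$,
\begin{equation}\label{EqGrowth}
f(x')\geq f(x)+\skalp{x^*,x'-x}+\tfrac s2\norm{x'-x}^2\quad\mbox{for }x'\in U',\ (x,x^*)\in\gph\partial_{\rho'}f\cap(U'\times V').
\end{equation}
\item[(iii)] $\xba\in\widehat\partial f(\xb)$ and, for some $U'\times V'$ and $\rho'$ as in (ii), we have $\skalp{x_1^*-x_2^*,x_1-x_2}\geq s\norm{x_1-x_2}^2$ for all $(x_i,x_i^*)\in\gph\partial_{\rho'}f\cap(U'\times V')$.
\end{enumerate}
\end{theorem}

The function $f$ is {\em prox-regular} at $\xb$ for $\xba$ if (ii) holds with some real $s$. The point $\xb$ is a {\em tilt-stable local minimizer} with modulus $\kappa$ if, for some $\gamma>0$, the set of minimizers of $f-\skalp{x^*,\cdot}$ over $\{x\mv\norm{x-\xb}\leq\gamma\}$ is a single point for all small $x^*$, depends on $x^*$ with Lipschitz constant $\kappa$, and equals $\xb$ for $x^*=0$. The infimum of these moduli is $\tilt(f,\xb)$.

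\begin{theorem}[{\cite[Theorem 5.2]{Gfr24}}]\label{ThTilt}
Let the lsc function $f$ be prox-regular at $\xb$ for $0$ and let $s>0$. Then $\xb$ is a tilt-stable local minimizer with modulus $s^{-1}$ if and only if $f$ is variationally $s$-convex at $\xb$ for $0$.
\end{theorem}

The following assumption is in force in Sections 2--4.

\begin{assumption}\label{AssProx}
The lsc function $f:\R^n\to\oR$ is prox-regular at $\xb$ for $\xba$.
\end{assumption}

By \cite[Remark 2.8]{Gfr24} we can then fix $U$, $V$, $\rho$, $r>0$ and a {\em finite} function $\widehat f$ fulfilling \eqref{EqG} such that
\[\psi:=\widehat f+\tfrac r2\norm{\cdot}^2\]
is strongly convex on $\R^n$ with modulus $1$. Since $\widehat f$ is continuous, the $f$-attentive neighborhoods of $(\xb,\xba)$ in $\gph\partial f$ correspond to its ordinary neighborhoods in $G$. Let $D$ be the projection of $G$ onto the first component. For $x\in D$ the set
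\[C(x):=\partial f(x)\cap V=\partial\widehat f(x)\cap V\]
is convex. As $V$ is open, $C(x)$ and $\partial\widehat f(x)$ have the same affine hull, and $\ri C(x)=V\cap\ri\partial\widehat f(x)$.

\begin{definition}\label{DefStrata}
For $x\in D$ let $\V(x)$ be the subspace parallel to the affine hull of $C(x)$ and let $\U(x):=\V(x)^\perp$. A pair $(x,x^*)\in G$ is {\em strictly complementary} if $x^*\in\ri C(x)$. The sets $D_k:=\{x\in D\mv\dim\U(x)=k\}$ are the {\em strata}. A set $Z\subset\R^n$ is {\em negligible} if ${\cal H}^k(Z\cap D_k)=0$ for $k=1,\ldots,n$.
\end{definition}

These are the $\U$- and $\V$-spaces of \cite{LeOuSa00}. They, as well as strict complementarity, depend only on the set $\partial f(x)$ near $x^*$. Singletons and countable unions of negligible sets are negligible.

Next let $g$ be an extended-real-valued function on a Banach space $Y$, $y\in\dom g$ and $y^*\in Y^*$. With $\Delta_tg(y|y^*)(d):=\frac2{t^2}\big(g(y+td)-g(y)-t\skalp{y^*,d}\big)$, the {\em second subderivative} and the {\em lower} and {\em upper curvature term} are
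\begin{align*}
\dd g(y|y^*)(d)&:=\liminf_{t\downarrow0,\ d'\to d}\Delta_tg(y|y^*)(d'),\\
\los g(y|y^*)(d)&:=\inf_{\zeta\in Y}\ \liminf_{t\downarrow0,\ \zeta'\to\zeta}\Delta_tg(y|y^*)(d+\tfrac t2\zeta'),\\
\ups g(y|y^*)(d)&:=\inf\Big\{\limsup_{t\downarrow0}\Delta_tg(y|y^*)(d+\tfrac t2\zeta_t)\mv\zeta_t\mbox{ converges in $Y$ as }t\downarrow0\Big\}.
\end{align*}
Clearly $\dd g\leq\los g\leq\ups g$. If $K$ is closed and convex, $y^*\in N_K(y)$ and $\skalp{y^*,d}=0$, then
\begin{equation}\label{EqSigma}
\ups\delta_K(y|y^*)(d)=-\sup\{\skalp{y^*,\zeta}\mv\zeta\in T^{i,2}_K(y,d)\},
\end{equation}
where $T^{i,2}_K(y,d):=\{\zeta\mv\dist(y+td+\frac{t^2}2\zeta,K)=o(t^2)\}$ is the inner second-order tangent set. This is the usual ``sigma term'' \cite{BoSh00}. The lower term corresponds in the same way to the outer second-order tangent set.

The $f$-attentive SC derivative of $\partial f$ at $(\xb,\xba)$ consists of all limits of tangent cones $T_G(x,x^*)$ which are $n$-dimensional subspaces, as $(x,x^*)\to(\xb,\xba)$ in $G$. By \cite[Proposition 3.5]{Gfr24}, each limit equals $\rge(P,W):=\{(Pe,We)\mv e\in\R^n\}$ for unique symmetric matrices with $P^2=P$ and $W=PWP+I-P$. Denoting the set of these pairs by $\M$, we have by \cite[Corollary 5.4]{Gfr24}
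\begin{equation}\label{EqGfr}
\varco(f;\xb|\xba)=\inf\{\skalp{w,Ww}\mv(P,W)\in\M,\ Pw=w,\ \norm w=1\}.
\end{equation}

We will frequently use partial conjugates. The mapping $X:=\nabla\psi^*$ has Lipschitz constant $1$, and $p\mapsto(X(p),p-rX(p))$ is a homeomorphism of $\R^n$ onto $\gph\partial\widehat f$. Given an orthogonal decomposition $\R^n=E\times E'$ with projections $\pi$, $\pi'$, we write $x=(u,v)$, $p=(a,c)$ and
\[\phi_c(u):=\min_v\{\psi(u,v)-\skalp{c,v}\}.\]
The function $\phi_c$ is finite and convex. The minimizer $v_c(u)$ is unique and continuous in $(u,c)$, and
\begin{gather}
v=v_c(u)\iff c\in\pi'\partial\psi(u,v),\label{EqPart1}\\
a\in\partial\phi_c(u)\iff(a,c)\in\partial\psi(u,v_c(u))\iff u=\pi X(a,c).\label{EqPart2}
\end{gather}

Finally we recall three facts from real analysis, see \cite{EvGa15} and \cite[Chapter 13]{RoWe98}.
\begin{enumerate}
\item[(F1)] (Alexandrov) At almost every $u$, a finite convex function $\phi$ has a second-order expansion with Hessian $H(u)$, and $\partial\phi(u')\subset\nabla\phi(u)+H(u)(u'-u)+o(\norm{u'-u})\B_1(0)$. Moreover, $H$ is the density of the absolutely continuous part of the positive semidefinite measure $D^2\phi$. Hence, if $H\succeq\alpha I$ a.e. on an open ball, then $\phi-\frac\alpha2\norm\cdot^2$ is convex there.
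\item[(F2)] Almost every point $u_0$ of a closed set $A\subset\R^k$ is a density point, and then $\dist(u,A)=o(\norm{u-u_0})$.
\item[(F3)] If $\Theta:\R^n\to\R^n$ is Lipschitz and $N$ is a null set, then $\det\nabla\Theta=0$ a.e. on $\Theta^{-1}(N)$.
\end{enumerate}

\section{Second-order calculus along the strata}

The singular sets of a convex function are covered by countably many surfaces parametrized by differences of convex functions \cite{Za79} and are $C^2$-rectifiable \cite{Al94}. The next lemma uses the same parametrization and records the second-order information we need.

\begin{lemma}\label{LemSheet}
For $k=1,\ldots,n$ there is a countable family $\Xi_k$ of continuous mappings $\xi:\R^k\to\R^n$, each having a linear left inverse $\pi$ and being locally Lipschitz on some set $A_\xi$, and there is a negligible set $Z_0$, with the following property. For every $x\in D_k\setminus Z_0$ and every $x^*\in C(x)$ one can find $\xi\in\Xi_k$ and $u_0\in A_\xi$ with $\xi(u_0)=x$ such that:
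\begin{enumerate}
\item[(i)] $\xi(u)\in D$ for all $u$ near $u_0$, both $\xi$ and $f\circ\xi$ have second-order expansions at $u_0$, and $\rge\nabla\xi(u_0)=\U(x)$.
\item[(ii)] If $x^*\in\ri C(x)$, then there is $\delta>0$ such that, as $x'\to x$,
\[\widehat f(x')-\skalp{x^*,x'}\geq f(\xi(\pi x'))-\skalp{x^*,\xi(\pi x')}+\delta\norm{x'-\xi(\pi x')}-o(\norm{x'-x}^2).\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E$ be a coordinate subspace of dimension $k$, identified with $\R^k$, and let $S\subset E'$ be an $(n-k)$-dimensional simplex with rational vertices $b_0,\ldots,b_{n-k}$ and barycenter $b$. Put
\[\xi(u):=(u,v_b(u)),\qquad A_\xi:=\{u\mv v_{b_i}(u)=v_b(u)\ \forall i\},\]
and let $\Xi_k$ consist of all mappings obtained in this way. (For $k=n$ this gives the identity and $A_\xi=\R^n$.) Define $h(u)\in\R$ and $\eta(u)\in E'$ by the nonsingular linear system
\[h(u)-\skalp{b_i,\eta(u)}=\phi_{b_i}(u),\quad i=0,\ldots,n-k.\]
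Then $h$ and the components of $\eta$ are linear combinations of the convex functions $\phi_{b_i}$. On the closed set $A_\xi$ we have $h=\psi\circ\xi$ and $\eta=v_b$, so $\xi$ is locally Lipschitz there. For all $(u,v)$ and all $i$,
\[\psi(u,v)\geq\phi_{b_i}(u)+\skalp{b_i,v}=h(u)+\skalp{b_i,v-\eta(u)}.\]
Thus for every $c\in\inn S$ there is $\delta_c>0$ with
\begin{equation}\label{EqSharp}
\psi(u,v)-\skalp{c,v}\geq h(u)-\skalp{c,\eta(u)}+\delta_c\norm{v-\eta(u)}\quad\mbox{for all }(u,v).
\end{equation}

Let $A'_\xi$ be the set of density points of $A_\xi$ at which $\phi_b$ and all $\phi_{b_i}$ have second-order expansions. By (F1) and (F2), the set $\xi(A_\xi\setminus A'_\xi)$ is ${\cal H}^k$-null. Hence
\[Z_0:=\bigcup_{k=1}^n\bigcup_{\xi\in\Xi_k}\big(D_k\cap\xi(A_\xi\setminus A'_\xi)\big)\]
is negligible. For $u_0\in A'_\xi$, the function $\phi_b-h+\skalp{b,\eta}$ has a second-order expansion at $u_0$ and vanishes on $A_\xi$. It is therefore $o(\norm{u-u_0}^2)$. Inserting $c=b$ and $v=v_b(u)$ in \eqref{EqSharp}, we obtain
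\begin{equation}\label{EqExp}
v_b(u)=\eta(u)+o(\norm{u-u_0}^2),\qquad\psi(\xi(u))=\phi_b(u)+\skalp{b,v_b(u)}=h(u)+o(\norm{u-u_0}^2).
\end{equation}

Now let $x\in D_k\setminus Z_0$, $x^*\in C(x)$ and $p:=x^*+rx$. Choose $E$ such that $\pi'$ is injective on $\V(x)$. Then $\pi'(C(x)+rx)$ has interior points, and we choose $S$ inside this set. If $x^*\in\ri C(x)$, we also arrange that $\pi'p\in\inn S$. By \eqref{EqPart1}, $u_0:=\pi x\in A_\xi$ and $\xi(u_0)=x$. Since $x\notin Z_0$, we have $u_0\in A'_\xi$.

ad (i): There is exactly one $p_b\in\partial\psi(x)$ with $\pi'p_b=b$, and $p_b-rx\in V$. By \eqref{EqPart1}, for each $u$ there is $p(u)\in\partial\psi(\xi(u))$ with $\pi'p(u)=b$. As $\partial\psi$ is locally bounded with closed graph, $p(u)\to p_b$ for $u\to u_0$. Hence $(\xi(u),p(u)-r\xi(u))\in G$ for $u$ near $u_0$. For these $u$ we get $\xi(u)\in D$ and $f(\xi(u))=\psi(\xi(u))-\frac r2\norm{\xi(u)}^2$, and the expansions follow from \eqref{EqExp}. For every $p'\in\partial\psi(x)$ the function $\psi\circ\xi-\skalp{p',\xi}$ is minimal at $u_0$, so $\nabla\xi(u_0)^Tp'$ does not depend on $p'$. This gives $\rge\nabla\xi(u_0)\subset\U(x)$. Equality holds because $\pi\nabla\xi(u_0)=I$.

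ad (ii): Write $x'=(u,v)$. From \eqref{EqSharp} with $c=\pi'p$ and from \eqref{EqExp} we get
\[\psi(x')-\skalp{p,x'}\geq\psi(\xi(u))-\skalp{p,\xi(u)}+\delta_c\norm{x'-\xi(u)}-o(\norm{u-u_0}^2).\]
The functions $\psi-\skalp{p,\cdot}$ and $\widehat f-\skalp{x^*,\cdot}$ differ by $\frac r2\norm{\cdot-x}^2$ and a constant. On a small ball around $x$ this difference has Lipschitz constant $\delta_c/2$, so the assertion holds with $\delta=\delta_c/2$.
\end{proof}

In the setting of Lemma \ref{LemSheet}, each $w\in\U(x)$ determines the arc
\begin{equation}\label{EqArc}
x_t:=\xi(u_0+t\pi w)=x+tw+\tfrac{t^2}2z_t,\quad\mbox{where $z_t$ converges as }t\downarrow0.
\end{equation}
The expansion of $f\circ\xi-\skalp{x^*,\xi}$ at $u_0$ has no linear part, because $x^*$ is a proximal subgradient. Hence the limit
\begin{equation}\label{Eqq}
q(w):=\lim_{t\downarrow0}\Delta_tf(x|x^*)(w+\tfrac t2z_t)
\end{equation}
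exists and is a quadratic form on $\U(x)$. By definition, $\ups f(x|x^*)(w)\leq q(w)$.

\begin{proposition}\label{PropSmooth}
Let $(x,x^*)\in G$ be strictly complementary with $x\notin Z_0$. Then $\dd f(x|x^*)=\ups f(x|x^*)$, and this function is a quadratic form on $\U(x)$ and equals $\infty$ elsewhere. Moreover $T_G(x,x^*)=\rge(P,W)$, where $P$ is the orthogonal projection onto $\U(x)$, $W=PWP+I-P$ is symmetric, and $\skalp{w,Ww}=\dd f(x|x^*)(w)$ for $w\in\U(x)$.
\end{proposition}
\begin{proof}
If $\U(x)=\{0\}$, then $x^*\in\inn\partial\widehat f(x)$ and the assertions are obvious. Otherwise apply Lemma \ref{LemSheet}(ii) with $x'=x+tw'$, where $t\downarrow0$ and $w'\to w$. We have $\xi(\pi x')=x+t\nabla\xi(u_0)\pi w+o(t)$. If $w\notin\U(x)$, then $\norm{x'-\xi(\pi x')}/t$ has a positive limit and $\dd\widehat f(x|x^*)(w)=\infty$. If $w\in\U(x)$, we get $\dd\widehat f(x|x^*)(w)\geq q(w)$, and therefore
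\[q(w)\leq\dd\widehat f(x|x^*)(w)\leq\dd f(x|x^*)(w)\leq\ups f(x|x^*)(w)\leq q(w).\]
Since $f=\widehat f$ along the arcs \eqref{EqArc}, the function $\widehat f$ is twice epi-differentiable at $x$ for $x^*$. By \cite[Theorem 13.40]{RoWe98}, $T_G(x,x^*)$ is the graph of the subdifferential of $\frac12q+\delta_{\U(x)}$, and this graph is $\rge(P,W)$.
\end{proof}

Assume now that $f=g\circ F$, where $Y$ is a separable Banach space, $g:Y\to\oR$ is lsc and $F:\R^n\to Y$ is of class $C^2$. For $x\in\dom f$ and $j\in\mathbb N$ let $\Lambda_j(x)$ be the set of all $y^*\in Y^*$ with $\norm{y^*}\leq j$ and
\begin{equation}\label{EqProxIneq}
g(y)\geq g(F(x))+\skalp{y^*,y-F(x)}-j\norm{y-F(x)}^2\quad\mbox{whenever }\norm{y-F(x)}\leq1/j.
\end{equation}
The union of these sets is the proximal subdifferential of $g$ at $F(x)$. For convex $g$ it equals $\partial g(F(x))$. We define the set of {\em proximal multipliers} and two second-order forms by
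\begin{align*}
\Lambda(x,x^*)&:=\{y^*\in\textstyle\bigcup_j\Lambda_j(x)\mv\nabla F(x)^*y^*=x^*\},\\
\loQ(x,y^*;w)&:=\skalp{y^*,\nabla^2F(x)(w,w)}+\los g(F(x)|y^*)(\nabla F(x)w),\\
\upQ(x,y^*;w)&:=\skalp{y^*,\nabla^2F(x)(w,w)}+\ups g(F(x)|y^*)(\nabla F(x)w).
\end{align*}

\begin{proposition}\label{PropChain}
There is a negligible set $Z_1\supset Z_0$ such that for every $x\in D\setminus Z_1$, every $x^*\in C(x)$ and every $y^*\in\Lambda(x,x^*)$,
\[\ups f(x|x^*)(w)=\loQ(x,y^*;w)=\upQ(x,y^*;w)\quad\mbox{for all }w\in\U(x).\]
\end{proposition}
\begin{proof}
Since $Y$ is separable, the weak$^*$ topology of the ball $\{\norm{y^*}\leq j\}$ has a countable base $(O_{jm})_{m\in\mathbb N}$. For $\xi\in\Xi_k$ put
\[A_\xi^{jm}:=\{u\mv\xi(u)\in D,\ \Lambda_j(\xi(u))\cap O_{jm}\neq\emptyset\}.\]
Let $N_\xi$ be the set of $u\in A_\xi$ which, for some $j$ and $m$, belong to $A_\xi^{jm}$ but are not density points of its closure. This is a null set by (F2). Hence $Z_1:=Z_0\cup\bigcup_k\bigcup_{\xi\in\Xi_k}(D_k\cap\xi(N_\xi))$ is negligible.

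For $w=0$ all three quantities vanish. So let $x\in D_k\setminus Z_1$ with $k\geq1$, take $\xi$ and $u_0$ from Lemma \ref{LemSheet}, and put $y:=F(x)$, $d:=\nabla F(x)w$. Any arc $x+tw+\frac{t^2}2z_t$ with $z_t\to z$ is mapped by $F$ to an arc $y+td+\frac{t^2}2\zeta_t$ with $\zeta_t\to\zeta:=\nabla^2F(x)(w,w)+\nabla F(x)z$, and
\begin{equation}\label{EqQuot}
\Delta_tf(x|x^*)(w+\tfrac t2z_t)=\Delta_tg(y|y^*)(d+\tfrac t2\zeta_t)+\skalp{y^*,\nabla^2F(x)(w,w)}+o(1).
\end{equation}
Consequently $\loQ(x,y^*;w)\leq\upQ(x,y^*;w)\leq\ups f(x|x^*)(w)\leq q(w)$. It remains to show $\loQ(x,y^*;w)\geq q(w)$.

From now on $\zeta_t$ and $\zeta$ belong to the arc \eqref{EqArc}. Let $t_i\downarrow0$, $\zeta_i'\to\zeta'$ and $\epsilon>0$. Put $y_i:=y+t_id+\frac{t_i^2}2\zeta_i'$ and $u_i:=u_0+t_i\pi w$. Choose $j$ with $y^*\in\Lambda_j(x)$ and then $m$ such that $y^*\in O_{jm}$ and $|\skalp{\tilde y^*-y^*,\zeta'-\zeta}|\leq\epsilon$ for all $\tilde y^*\in O_{jm}$. Since $u_0\in A_\xi^{jm}\setminus N_\xi$, there are $\tilde u_i=u_i+o(t_i)$ and $y_i^*\in\Lambda_j(\xi(\tilde u_i))\cap O_{jm}$. Let $\hat u_i:=2\tilde u_i-u_i$ be the reflection of $u_i$ at $\tilde u_i$.

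Both $F_\xi:=F\circ\xi$ and $f_\xi:=f\circ\xi=g\circ F_\xi$ have second-order expansions at $u_0$. If $\Psi$ denotes either of them, then
\begin{equation}\label{EqSecDiff}
\Psi(\hat u_i)-\Psi(\tilde u_i)=o(t_i),\qquad\Psi(u_i)+\Psi(\hat u_i)-2\Psi(\tilde u_i)=o(t_i^2).
\end{equation}
We also have $y_i-F_\xi(\tilde u_i)=o(t_i)$. Apply \eqref{EqProxIneq} at $\xi(\tilde u_i)$ with $y_i^*$ to the two points $y_i$ and $F_\xi(\hat u_i)$, and add the inequalities. This gives
\[g(y_i)+f_\xi(\hat u_i)\geq2f_\xi(\tilde u_i)+\skalp{y_i^*,y_i+F_\xi(\hat u_i)-2F_\xi(\tilde u_i)}-o(t_i^2).\]
By \eqref{EqSecDiff} it follows that $g(y_i)\geq g(F_\xi(u_i))+\skalp{y_i^*,y_i-F_\xi(u_i)}-o(t_i^2)$. Since $y_i-F_\xi(u_i)=\frac{t_i^2}2(\zeta'-\zeta)+o(t_i^2)$, we conclude that
\[\Delta_{t_i}g(y|y^*)(d+\tfrac{t_i}2\zeta_i')\geq\Delta_{t_i}g(y|y^*)(d+\tfrac{t_i}2\zeta_{t_i})-\epsilon-o(1).\]
By \eqref{Eqq} and \eqref{EqQuot}, the quotient on the right converges to $q(w)-\skalp{y^*,\nabla^2F(x)(w,w)}$. As $\epsilon$ and the sequences were arbitrary, the proof is complete.
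\end{proof}

\section{Variational $s$-convexity and strict complementarity}

The results of Section 3 concern only directions in $\U(x)$ and points outside a negligible set. The following theorem shows that nothing is lost by these restrictions.

\begin{theorem}\label{ThMain}
Let the lsc function $f:\R^n\to\oR$ be prox-regular at $\xb$ for $\xba$ and let $s\in\R$. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] $f$ is variationally $s$-convex at $\xb$ for $\xba$.
\item[(ii)] There is a neighborhood $\N$ of $(\xb,\xba)$ such that $\dd f(x|x^*)(w)\geq s\norm w^2$ whenever $(x,x^*)\in G\cap\N$ is strictly complementary and $w\in\U(x)$.
\item[(iii)] There are a neighborhood $\N$ of $(\xb,\xba)$ and a negligible set $Z$ such that $\ups f(x|x^*)(w)\geq s\norm w^2$ whenever $(x,x^*)\in G\cap\N$ is strictly complementary, $x\notin Z$ and $w\in\U(x)$.
\end{enumerate}
\end{theorem}
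\begin{proof}
The implication (i)$\Rightarrow$(ii) follows from \eqref{EqGrowth}, and (ii)$\Rightarrow$(iii) holds because $\dd f\leq\ups f$. We prove (iii)$\Rightarrow$(i) by contraposition. Assume that (i) fails. Then $s>-r$, and we put $\mu:=(r+s)^{-1}$. Let $\N$ and a negligible set $Z$ be given. We may assume that $Z\supset Z_0$. Choose an open ball $O$ around $\xba+r\xb$ such that $(X(p),p-rX(p))\in G\cap\N$ for all $p\in O$. Wherever $X$ is differentiable, $\nabla X$ is symmetric and positive semidefinite. Put
\[S:=\{p\in O\mv\nabla X(p)\mbox{ exists and has an eigenvalue}>\mu\},\qquad S_k:=\{p\in S\mv\mathrm{rank}\,\nabla X(p)=k\}.\]

{\em Step 1: $S$ has positive measure.} Otherwise $0\preceq\nabla X\preceq\mu I$ a.e. on $O$. By mollifying $X$ and integrating along segments we obtain
\[\skalp{p_1-p_2,X(p_1)-X(p_2)}\geq\mu^{-1}\norm{X(p_1)-X(p_2)}^2,\quad p_1,p_2\in O.\]
This is the $s$-monotonicity required in Theorem \ref{ThRock}(iii), and $\xba\in\widehat\partial f(\xb)$ holds by prox-regularity. So (i) would hold, a contradiction.

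From now on let $k\geq1$ be the {\em largest} integer for which $S_k$ has positive measure.

{\em Step 2: For every $p_0\in S_k$ we have $\ker\nabla X(p_0)=\V(X(p_0))$.} Put $x_0:=X(p_0)$ and $H_0:=\nabla X(p_0)$. Since $X$ is constant on the convex set $\partial\psi(x_0)\ni p_0$, we have $\V(x_0)\subset\ker H_0$ and thus $\rge H_0\subset\U(x_0)$. Assume that $l:=\dim\U(x_0)>k$. We use the decomposition $E=\U(x_0)$, $E'=\V(x_0)$ and write $x_0=(u_0,v_0)$, $p_0=(a_0,c_0)$.

There are open balls $B\subset E$ around $u_0$ and $B'\subset E'$ around $c_0$ such that
\begin{equation}\label{EqWindow}
(a,c)\in O\quad\mbox{whenever }u\in B,\ c\in B',\ a\in\partial\phi_c(u).
\end{equation}
Indeed, let $(u_i,c_i)\to(u_0,c_0)$ and $a_i\in\partial\phi_{c_i}(u_i)$. By \eqref{EqPart2} the sequence $(a_i,c_i)$ is bounded, and its cluster points belong to $\partial\psi(x_0)\subset\{a_0\}\times E'$. Hence it converges to $p_0$.

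The function $\phi_{c_0}-\frac1{2\mu}\norm\cdot^2$ is not convex on $B$. Otherwise, by \eqref{EqPart2}, the mapping $\pi X(\cdot,c_0)$ would have Lipschitz constant $\mu$ near $a_0$, whereas $H_0$ has an eigenvector in $E$ with an eigenvalue $>\mu$. Nonconvexity is witnessed by three points and $\phi_c(u)$ is continuous in $c$. After shrinking $B'$, the function $\phi_c-\frac1{2\mu}\norm\cdot^2$ is therefore nonconvex on $B$ for every $c\in B'$. By (F1), for each such $c$ there is a set $B_c\subset B$ of positive measure on which $\partial\phi_c$ is differentiable and its derivative $H(u)$ has an eigenvalue $<\mu^{-1}$.

Let $u\in B_c$ and $a:=\nabla\phi_c(u)$, and suppose that $X$ is differentiable at $(a,c)$. Differentiating the identity $u'=\pi X(a',c)$, $a'\in\partial\phi_c(u')$, shows that the $E\times E$ block of $\nabla X(a,c)$ is the inverse of $H(u)$. This block is thus nonsingular and has an eigenvalue $>\mu$. Together with \eqref{EqWindow} this gives $(a,c)\in\bigcup_{i\geq l}S_i$.

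Let $N$ be the union of $\bigcup_{i\geq l}S_i$ and the set where $X$ is not differentiable. By the maximality of $k$ and Rademacher's theorem, $N$ is a null set. On the other hand, for every $c\in B'$ the section $\{a\mv(a,c)\in N\}$ contains $\nabla\phi_c(B_c)$. The Lipschitz mapping $\pi X(\cdot,c)$ maps the latter set onto $B_c$, so the section is not null. This contradicts Fubini's theorem. Hence $l=k$, and the claim follows.

{\em Step 3: For almost every $p\in S_k$ we have $X(p)\notin Z$ and $p\in\ri\partial\psi(X(p))$.} A positive semidefinite matrix of rank $k$ has a nonsingular principal $k\times k$ submatrix. It therefore suffices to fix a $k$-dimensional coordinate subspace $E$ and to consider the set $S_{k,E}$ of those $p\in S_k$ for which the $E\times E$ block of $\nabla X(p)$ is nonsingular. The Lipschitz mapping $\Theta(p):=(\pi X(p),\pi'p)$ has a nonzero Jacobian on $S_{k,E}$. By (F3), $S_{k,E}\cap\Theta^{-1}(N)$ is null for every null set $N$.

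The set $N_1:=\pi(Z\cap D_k)\times E'$ is null. By Step 2 we have $X(S_k)\subset D_k$, and hence $X(p)\notin Z$ for all $p\in S_{k,E}\setminus\Theta^{-1}(N_1)$.

Next consider the sets $\Gamma(u,c):=\{c'\mv v_{c'}(u)=v_c(u)\}$. By \eqref{EqPart1} they are convex and equal to $\pi'\partial\psi(u,v_c(u))$. Let $N_2$ consist of all $(u,c)$ such that $\Gamma(u,c)$ has interior points but $c$ is not one of them. Testing with rational balls and using the continuity of $v_c(u)$, we see that $N_2$ is a Borel set. For fixed $u$, the sets $\Gamma(u,c)$ form a partition of $E'$. Only countably many of them have interior points, and their boundaries are null. So $N_2$ is a null set.

For $p\in S_{k,E}$ and $(u,c):=\Theta(p)$ we have $X(p)=(u,v_c(u))$. The projection $\pi'$ maps $\ker\nabla X(p)=\V(X(p))$ bijectively onto $E'$, because the $E\times E$ block is nonsingular. Thus $\Gamma(u,c)$ has interior points, and $c$ is one of them if and only if $p\in\ri\partial\psi(X(p))$. The claim holds for all $p\in S_{k,E}\setminus\Theta^{-1}(N_1\cup N_2)$.

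{\em Step 4: Conclusion.} Take $p\in S_k$ as in Step 3 and put $x:=X(p)$, $x^*:=p-rx$. Then $(x,x^*)\in G\cap\N$ is strictly complementary and $x\notin Z$. Let $w$ be a unit eigenvector of $\nabla X(p)$ with eigenvalue $\nu>\mu$. By Step 2, $w\in\U(x)$. For $p_t:=p+tw/\nu$ we have $x_t:=X(p_t)=x+tw+o(t)$, and Fenchel's equality gives
\[\psi(x_t)-\psi(x)-\skalp{p,x_t-x}=\skalp{p_t-p,x_t-x}-\big(\psi^*(p_t)-\psi^*(p)-\skalp{x,p_t-p}\big)=\frac{t^2}{2\nu}+o(t^2).\]
Since $f(x_t)=\widehat f(x_t)$ for small $t$, we obtain $\dd f(x|x^*)(w)\leq\nu^{-1}-r<s$. By Proposition \ref{PropSmooth} also $\ups f(x|x^*)(w)<s$, so (iii) fails.
\end{proof}

Accordingly, only a part of the SC derivative is needed in \eqref{EqGfr}.

\begin{corollary}\label{CorSC}
Under Assumption \ref{AssProx}, let $Z\supset Z_0$ be negligible. Let $\M_Z$ consist of those $(P,W)\in\M$ for which $\rge(P,W)$ is a limit of spaces $T_G(x_i,x_i^*)$ along strictly complementary pairs $(x_i,x_i^*)\to(\xb,\xba)$ with $x_i\notin Z$. Then
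\[\varco(f;\xb|\xba)=\inf\{\skalp{w,Ww}\mv(P,W)\in\M_Z,\ Pw=w,\ \norm w=1\}.\]
\end{corollary}
\begin{proof}
The inequality ``$\leq$'' follows from \eqref{EqGfr}. Let $s>\varco(f;\xb|\xba)$. By Theorem \ref{ThMain} and Proposition \ref{PropSmooth} there are pairs $(x_i,x_i^*)$ as in the statement such that the quadratic form $\dd f(x_i|x_i^*)$ on $\U(x_i)$ has a unit eigenvector $w_i$ with eigenvalue $\nu_i\in[-r,s)$. Then $(w_i,\nu_iw_i)\in T_G(x_i,x_i^*)$. Along a subsequence we obtain $(P,W)\in\M_Z$, a unit vector $w$ and $\nu\leq s$ with $(w,\nu w)\in\rge(P,W)$. Since $PW=WP$, this gives $Pw=w$ and $\skalp{w,Ww}=\nu$.
\end{proof}

\begin{remark}\label{RemCantor}
Let $f:\R\to\R$ be a primitive of the Cantor function and let $\xb=\xba=0$. Then $\U(x)=\R$ for all $x\in D$. Near the origin, the graph of $f'$ has a vertical tangent on a set of positive length. This set lies over the Cantor set, which is negligible. If $Z$ contains the Cantor set, then $\M_Z=\{(1,0)\}$, whereas $\M$ also contains $(0,1)$. So the equality in Step 2 can fail on a part of the graph having positive measure, and Theorem \ref{ThMain} is not a statement about almost all points of the graph.
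\end{remark}

\section{Neighborhood-based characterizations for composite functions}

In this section $f=g\circ F$, where $Y$ is a separable Banach space, $g:Y\to\oR$ is lsc and $F:\R^n\to Y$ is of class $C^2$. A smooth additive term can be included as a component of $F$. Given $\xba\in\partial f(\xb)$, we consider two conditions.
\begin{enumerate}
\item[(A)] $f$ is prox-regular at $\xb$ for $\xba$, and $\Lambda(x,x^*)\neq\emptyset$ for all $(x,x^*)\in G$ near $(\xb,\xba)$.
\item[(B)] $g$ is convex, and there is $\kappa>0$ such that $\Lambda(x,x^*)$ contains an element of norm at most $\kappa$ for all $(x,x^*)\in G$ near $(\xb,\xba)$.
\end{enumerate}
For convex $g$, both follow from the metric subregularity constraint qualification by a standard argument.

\begin{lemma}\label{LemCQ}
Let $g$ be convex and assume that, for some $\ell>0$ and all $(x,\alpha)$ near $(\xb,f(\xb))$,
\begin{equation}\label{EqMSCQ}
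\dist((x,\alpha),\epi f)\leq\ell\,\dist((F(x),\alpha),\epi g).
\end{equation}
Then (A) and (B) hold for every $\xba\in\partial f(\xb)$. Condition \eqref{EqMSCQ} is implied by Robinson's constraint qualification
\begin{equation}\label{EqRCQ}
0\in\inn\big(F(\xb)+\rge\nabla F(\xb)-\dom g\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $M>\norm{(\xba,-1)}$ and let $e:=\dist(\cdot,\epi g)$. Consider $x^*\in\widehat\partial f(x)$ with $(x,f(x))$ near $(\xb,f(\xb))$ and $\norm{(x^*,-1)}\leq M$. Then $(x^*,-1)$ is a regular subgradient of $M\dist(\cdot,\epi f)$ at $(x,f(x))$ by \cite[Example 8.53]{RoWe98}. By \eqref{EqMSCQ} it is also one of $M\ell\,e(F(\cdot),\cdot)$. As $e$ is convex and Lipschitz, we may replace $F$ by its linearization at $x$. The chain rule of convex analysis then yields $y^*\in\partial g(F(x))$ with $\nabla F(x)^*y^*=x^*$ and $\norm{y^*}\leq M\ell$. By passing to weak$^*$ limits, the same holds for limiting subgradients $x^*$ near $\xba$. The inequality $f(x')\geq f(x)+\skalp{y^*,F(x')-F(x)}$ and Taylor's formula now give prox-regularity. The last assertion is Robinson's stability theorem \cite[Theorem 2.87]{BoSh00}, applied to the system $(F(x),\alpha)\in\epi g$.
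\end{proof}

\begin{theorem}\label{ThComp}
Assume (A) and let $s\in\R$. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] $g\circ F$ is variationally $s$-convex at $\xb$ for $\xba$.
\item[(ii)] There is a negligible set $Z$ such that for all $(x,x^*)\in G$ near $(\xb,\xba)$ with $x\notin Z$,
\[\loQ(x,y^*;w)\geq s\norm w^2\quad\mbox{for all }w\in\U(x)\mbox{ and all }y^*\in\Lambda(x,x^*).\]
\item[(iii)] There is a negligible set $Z$ such that for all strictly complementary $(x,x^*)\in G$ near $(\xb,\xba)$ with $x\notin Z$,
\[\sup_{y^*\in\Lambda(x,x^*)}\upQ(x,y^*;w)\geq s\norm w^2\quad\mbox{for all }w\in\U(x).\]
\end{enumerate}
If (B) holds as well, they are also equivalent to:
\begin{enumerate}
\item[(iv)] For all $(x,x^*)\in G$ near $(\xb,\xba)$ and all $w\in\R^n$ there is $y^*\in\Lambda(x,x^*)$ with $\upQ(x,y^*;w)\geq s\norm w^2$.
\end{enumerate}
Under (A), with an arbitrary selection $y^*(x,x^*)\in\Lambda(x,x^*)$ and with $Z_1$ from Proposition \ref{PropChain}, we have
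\begin{equation}\label{EqBound}
\varco(g\circ F;\xb|\xba)=\sup_{\N}\ \inf\big\{\upQ(x,y^*(x,x^*);w)\mv(x,x^*)\in G\cap\N,\ x\notin Z_1,\ w\in\U(x),\ \norm w=1\big\},
\end{equation}
where $\N$ runs through the small neighborhoods of $(\xb,\xba)$.
\end{theorem}
\begin{proof}
ad (i)$\Rightarrow$(ii): By \eqref{EqGrowth}, $\ups f(x|x^*)\geq s\norm\cdot^2$ for all $(x,x^*)\in G$ near $(\xb,\xba)$. Take $Z=Z_1$ and apply Proposition \ref{PropChain}.

The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(iii) are obvious.

ad (iii)$\Rightarrow$(i): By Proposition \ref{PropChain}, statement (iii) of Theorem \ref{ThMain} holds with $Z\cup Z_1$. Formula \eqref{EqBound} follows from the same two results.

ad (i)$\Rightarrow$(iv): This is the classical necessary condition \cite{Ka88,Co90,BoSh00} for the local minimizer $x$ of $f-\skalp{x^*,\cdot}-\frac s2\norm{\cdot-x}^2$. We give a proof which uses only (A) and (B). Let $(x,x^*)\in G$ lie in an open neighborhood of $(\xb,\xba)$ on which (B) and \eqref{EqGrowth} apply. Fix $w$ and put $d:=\nabla F(x)w$ and $\zeta^0:=\nabla^2F(x)(w,w)$. The set $\Lambda^\kappa:=\{y^*\in\Lambda(x,x^*)\mv\norm{y^*}\leq\kappa\}$ is nonempty, convex and weak$^*$ compact. For an arc $\omega=(\zeta_t)$ with limit $\zeta$ put $y_t:=F(x)+td+\frac{t^2}2\zeta_t$ and
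\[\gamma(\omega):=\limsup_{t\downarrow0}\tfrac2{t^2}\big(g(y_t)-f(x)-t\skalp{x^*,w}\big),\qquad J(y^*,\omega):=\gamma(\omega)+\skalp{y^*,\zeta^0-\zeta}.\]
Then $\upQ(x,y^*;w)=\inf_\omega J(y^*,\omega)$ for $y^*\in\Lambda^\kappa$. The function $\gamma$ is convex and, by the subgradient inequality, nowhere $-\infty$. If $\gamma\equiv\infty$, there is nothing to prove. Otherwise we apply the minimax theorem \cite{Fan53} on $\Lambda^\kappa\times\dom\gamma$. It then suffices to show that $\max_{y^*\in\Lambda^\kappa}J(y^*,\omega)\geq s\norm w^2$ for each $\omega\in\dom\gamma$.

Take $R>r$ and let $x_t$ be the minimizer of $\widehat f-\skalp{x^*,\cdot}+\frac R2\norm{\cdot-x-tw}^2$. Then $e_t:=x+tw-x_t=O(t)$ and $x_t^*:=x^*+Re_t\in\partial\widehat f(x_t)$. For small $t$ we therefore have $(x_t,x_t^*)\in G$, and there is $y_t^*\in\Lambda(x_t,x_t^*)$ with $\norm{y_t^*}\leq\kappa$. With a constant $L$ independent of $R$, Taylor's formula gives
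\begin{align*}
g(y_t)&\geq f(x_t)+\skalp{y_t^*,y_t-F(x+tw)}+\skalp{y_t^*,F(x+tw)-F(x_t)}\\
&\geq f(x_t)+\tfrac{t^2}2\skalp{y_t^*,\zeta-\zeta^0}+\skalp{x_t^*,e_t}-L\norm{e_t}^2-o(t^2).
\end{align*}
By \eqref{EqGrowth}, $f(x_t)\geq f(x)+\skalp{x^*,tw-e_t}+\frac s2\norm{tw-e_t}^2$. For large $R$ we thus obtain
\begin{align*}
g(y_t)-f(x)-t\skalp{x^*,w}&\geq\tfrac{t^2}2\skalp{y_t^*,\zeta-\zeta^0}+\tfrac s2\norm{tw-e_t}^2+(R-L)\norm{e_t}^2-o(t^2)\\
&\geq\tfrac{t^2}2\big(\skalp{y_t^*,\zeta-\zeta^0}+s_R\norm w^2\big)-o(t^2),\qquad s_R:=\frac{2s(R-L)}{s+2(R-L)}.
\end{align*}
Along some sequence $t\downarrow0$, the multipliers $y_t^*$ converge weakly$^*$ to an element $y^*\in\Lambda^\kappa$. Hence $J(y^*,\omega)\geq s_R\norm w^2$. Letting $R\to\infty$ completes the proof.
\end{proof}

\begin{remark}
The exceptional set in (ii) is needed. For $g(y)=\max\{y_1,y_2\}$ and $F(x)=(x^2,-x^2)$ the composition is strongly convex, but $\loQ(0,y^*;1)=-2$ for the multiplier $y^*=(0,1)$.
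\end{remark}

We now apply Theorem \ref{ThComp} to the tilted programs
\begin{equation}\label{EqProgram}
\mbox{minimize }\varphi(x)-\skalp{x^*,x}\quad\mbox{subject to }\Phi(x)\in K,
\end{equation}
where $\varphi:\R^n\to\R$ and $\Phi:\R^n\to Y$ are of class $C^2$ and $K\subset Y$ is closed and convex. Let ${\cal L}(x,y^*):=\varphi(x)+\skalp{y^*,\Phi(x)}$ and $\Lambda_K(x,x^*):=\{y^*\in N_K(\Phi(x))\mv\nabla_x{\cal L}(x,y^*)=x^*\}$. We call $(x,x^*)$ {\em stationary} if $x$ is feasible and this set is nonempty. The largest subspace of the tangent cone $T_K$ is denoted by $\mathrm{lin}\,T_K$.

\begin{corollary}\label{CorConic}
Let $(\xb,0)$ be stationary and assume that $\dist(x,\Phi^{-1}(K))\leq\ell\,\dist(\Phi(x),K)$ for some $\ell$ and all $x$ near $\xb$. Then $\varphi+\delta_K\circ\Phi$ is variationally $s$-convex at $\xb$ for $0$ if and only if the following holds. For every stationary pair $(x,x^*)$ near $(\xb,0)$ and every $w$ with $\nabla\Phi(x)w\in\mathrm{lin}\,T_K(\Phi(x))$ there is $y^*\in\Lambda_K(x,x^*)$ such that
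\begin{equation}\label{EqSONC}
\skalp{w,\nabla^2_{xx}{\cal L}(x,y^*)w}-\sup\{\skalp{y^*,\zeta}\mv\zeta\in T^{i,2}_K(\Phi(x),\nabla\Phi(x)w)\}\geq s\norm w^2.
\end{equation}
For $s>0$ this is equivalent to $\xb$ being a tilt-stable local minimizer with modulus $s^{-1}$. For $s=0$ it implies that, for all stationary pairs $(x,x^*)$ near $(\xb,0)$, the point $x$ solves \eqref{EqProgram} on one fixed neighborhood of $\xb$.
\end{corollary}
\begin{proof}
Take $F=(\varphi,\Phi)$ and $g(y_0,y)=y_0+\delta_K(y)$. Since $\varphi$ is locally Lipschitz, \eqref{EqMSCQ} holds, and so do (A) and (B). Near $(\xb,0)$, the set $G$ consists of the stationary pairs, and $C(x)$ coincides locally with $\nabla\varphi(x)+\nabla\Phi(x)^*N_K(\Phi(x))$. Hence $\U(x)=\{w\mv\nabla\Phi(x)w\in\mathrm{lin}\,T_K(\Phi(x))\}$. For $w\in\U(x)$, the left-hand side of \eqref{EqSONC} equals $\upQ$ by \eqref{EqSigma}. The stated condition thus follows from Theorem \ref{ThComp}(iv) and implies Theorem \ref{ThComp}(iii). The remaining assertions follow from Theorems \ref{ThTilt} and \ref{ThRock}.
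\end{proof}

\begin{remark}
Semi-infinite constraints $c(x,\theta)\leq0$, $\theta\in\Omega$, are covered when $\Omega$ is a compact metric space and $c$, $\nabla_xc$, $\nabla_{xx}^2c$ are continuous. Here $Y$ is the space of continuous functions on $\Omega$, and the multipliers are nonnegative measures on the active index set. The curvature term in \eqref{EqSONC} is then Kawasaki's envelope-like term, see \cite{Ka88,CoPe97}. No reduction to finitely many constraints is assumed.
\end{remark}

Under parabolic regularity, the curvature term coincides with the second subderivative of $g$. In general the latter cannot be used in Theorem \ref{ThComp}, not even almost everywhere.

\begin{example}\label{ExLac}
Let $\epsilon_j:=8^{-j^2}$ and $\vartheta(a):=\sum_{j\geq1}4^j\dist(a,\epsilon_j\mathbb Z)$. The function $\vartheta$ is bounded and continuous. Define the finite convex function
\[g_0(y_1,y_2):=\max_{a\in\R}\{2ay_1-a^2+\vartheta(a)y_2\}.\]
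Then $g_0(x,0)=x^2$, and $g_0$ is differentiable at $(x,0)$ with gradient $(2x,\vartheta(x))$. With $g(y_0,y_1,y_2):=y_0+g_0(y_1,y_2)$ and $F(x):=(-\frac12x^2,x,0)$ we have $g(F(x))=\frac12x^2$. Thus \eqref{EqRCQ} holds, multipliers are unique, and the exact bound of variational convexity is $1$. We claim that
\[\dd g_0\big((x,0)|\nabla g_0(x,0)\big)(1,0)=0\quad\mbox{for almost every }x.\]
So replacing $\ups g$ by $\dd g$ in $\upQ(x,y^*;1)$ produces the value $-1$ almost everywhere.

The $j$-th partial sum $\vartheta_j$ of the series is piecewise affine with breakpoints in $\frac12\epsilon_j\mathbb Z$. Its slopes have absolute values in $[\frac234^j,\frac434^j]$, and $|\vartheta-\vartheta_j|\leq4^{j+1}\epsilon_{j+1}$. Put $t_j:=\epsilon_j/j^2$. By the Borel--Cantelli lemma, for almost every $x$ and all large $j$, the function $\vartheta_j$ is affine on $[x-6t_j,x+6t_j]$, with slope $m_j$, say. Let $e_j:=-2t_j/m_j$, so that $|e_j|\leq3t_j4^{-j}=o(t_j)$. Substituting $a=x+b$ we get
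\[g_0(x+t_j,e_j)-x^2-2xt_j-\vartheta(x)e_j=\max_b\{2bt_j-b^2+(\vartheta(x+b)-\vartheta(x))e_j\}.\]
If $\vartheta$ is replaced by $\vartheta_j$, the expression in braces equals $-b^2$ for $|b|\leq6t_j$ and is at most $6|b|t_j-b^2\leq0$ otherwise. The replacement causes an error of at most $24\epsilon_{j+1}t_j=o(t_j^2)$. Since $\dd g_0\geq0$ by convexity, the claim follows.
\end{example}

\section{Point-based characterizations for composite functions}

In this section $Y=\R^m$, $g$ is convex and \eqref{EqRCQ} holds. Let $\xba\in\partial(g\circ F)(\xb)$. The set $\bar\Lambda:=\Lambda(\xb,\xba)$ is then nonempty and compact. Let
\[F_2(h):=F(\xb)+\nabla F(\xb)h+\tfrac12\nabla^2F(\xb)(h,h),\]
and let $[F]$ be the class of all $C^2$ mappings having this Taylor polynomial at $\xb$. A sequence $(h_j,w_j,y_j,y_j^*,d_j)$ is called {\em admissible} if $0\neq h_j\to0$, $\norm{w_j}=1$, $y_j^*\in\partial g(y_j)$, $\dist(y_j^*,\bar\Lambda)\to0$ and
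\[y_j=F_2(h_j)+o(\norm{h_j}^2),\qquad d_j=\nabla F_2(h_j)w_j+o(\norm{h_j}).\]
We define
\begin{equation}\label{EqBeta}
\beta:=\inf\ \liminf_{j\to\infty}\big(\skalp{y_j^*,\nabla^2F(\xb)(w_j,w_j)}+\dd g(y_j|y_j^*)(d_j)\big),
\end{equation}
the infimum being taken over all admissible sequences, with $\inf\emptyset=\infty$. This number depends only on $g$, $F_2$ and $\xba$. The idea of proving sharpness by a higher-order modification of the data is taken from \cite[Theorem 7.8]{GfrMo15}.

\begin{theorem}\label{ThPoint}
Let $g:\R^m\to\oR$ be lsc and convex, let $F$ be of class $C^2$, assume \eqref{EqRCQ} and let $\xba\in\partial(g\circ F)(\xb)$. Then
\[\beta=\min_{\tilde F\in[F]}\varco(g\circ\tilde F;\xb|\xba).\]
If $\xba=0$, then $\beta>0$ holds if and only if $\xb$ is a tilt-stable local minimizer of $g\circ\tilde F$ for every $\tilde F\in[F]$. In this case $\beta^{-1}=\max_{\tilde F\in[F]}\tilt(g\circ\tilde F,\xb)$.

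The value of $\beta$ does not change if we require in addition that, for every $j$ with $d_j\neq0$, we have $y_j^*\in\ri\partial g(y_j)$, the function $\dd g(y_j|y_j^*)$ is a quadratic form on the subspace $(\partial g(y_j)-y_j^*)^\perp$, and $d_j$ belongs to this subspace.
\end{theorem}
\begin{proof}
Every $\tilde F\in[F]$ satisfies \eqref{EqRCQ}, and hence (A) and (B). Let $s>\varco(g\circ\tilde F;\xb|\xba)$. Then statement (iii) of Theorem \ref{ThComp} fails for $Z=\{\xb\}$. So there are $(x_j,x_j^*)\to(\xb,\xba)$ with $x_j\neq\xb$ and $g(\tilde F(x_j))\to g(F(\xb))$, unit vectors $w_j$ and bounded multipliers $y_j^*$ such that the form $\upQ(x_j,y_j^*;w_j)$ built from $\tilde F$ is less than $s$. By Taylor's formula, the sequence with $h_j:=x_j-\xb$, $y_j:=\tilde F(x_j)$ and $d_j:=\nabla\tilde F(x_j)w_j$ is admissible. Since $\dd g\leq\ups g$, we get $\beta\leq s$. Thus $\varco(g\circ\tilde F;\xb|\xba)\geq\beta$.

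Now let $\beta<\infty$. A diagonal argument gives an admissible sequence along which the expression in \eqref{EqBeta} converges to $\beta$. We may assume that $y_j^*$ converges, $\norm{h_1}\leq1/8$ and $\norm{h_{j+1}}\leq\norm{h_j}/4$. Choose $0<t_j\leq\norm{h_j}^2$ and $d_j'$ with $\norm{d_j'-d_j}\leq\norm{h_j}^2$ such that
\[\Delta_{t_j}g(y_j|y_j^*)(d_j')\leq\dd g(y_j|y_j^*)(d_j)+1/j.\]
Put
\[e_j:=y_j-F_2(h_j)=o(\norm{h_j}^2),\qquad e_j':=d_j'-\nabla F_2(h_j)w_j-\tfrac{t_j}2\nabla^2F(\xb)(w_j,w_j)=o(\norm{h_j}).\]
Let $\chi$ be a smooth function supported in $\B_{1/2}(0)$ and equal to $1$ on $\B_{1/4}(0)$, and define
\[\tilde F(\xb+h):=F_2(h)+\sum_j\chi\Big(\frac{h-h_j}{\norm{h_j}}\Big)\big(e_j+\skalp{w_j,h-h_j}e_j'\big).\]
The summands have disjoint supports. The $j$-th summand and its first two derivatives are of order $o(\norm{h_j}^2)$, $o(\norm{h_j})$ and $o(1)$, respectively. Hence $\tilde F\in[F]$. With $x_j:=\xb+h_j$ we have
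\[\tilde F(x_j)=y_j,\quad\tilde F(x_j+t_jw_j)=y_j+t_jd_j',\quad\nabla\tilde F(x_j)w_j=d_j'-\tfrac{t_j}2\nabla^2F(\xb)(w_j,w_j).\]
Let $\tilde f:=g\circ\tilde F$ and $x_j^*:=\nabla\tilde F(x_j)^Ty_j^*\in\widehat\partial\tilde f(x_j)$. Then $x_j^*\to\xba$. Further $\tilde f(x_j)\to\tilde f(\xb)$, because $g$ is convex and the $y_j^*$ are bounded. Finally,
\[\Delta_{t_j}\tilde f(x_j|x_j^*)(w_j)=\Delta_{t_j}g(y_j|y_j^*)(d_j')+\skalp{y_j^*,\nabla^2F(\xb)(w_j,w_j)}\leq\beta+o(1).\]
So \eqref{EqGrowth} fails for $\tilde f$ and every $s>\beta$, and the first assertion is proved. The statements on tilt-stability follow from Theorem \ref{ThTilt}.

For the last assertion consider a term of an admissible sequence with $d_j\neq0$ and $c:=\dd g(y_j|y_j^*)(d_j)+1/j<\infty$. Let $\Pi$ be the orthogonal projection onto $\R d_j$ and let
\[g_j(y):=g(y)+\frac c{2\norm{h_j}^4}\norm{(I-\Pi)(y-y_j)}^2-\frac c{2\norm{d_j}^2}\norm{\Pi(y-y_j)}^2.\]
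This function is prox-regular at $y_j$ for $y_j^*$. It is not variationally convex there, since $\dd g_j(y_j|y_j^*)(d_j)<0$. Apply Theorem \ref{ThMain} and Proposition \ref{PropSmooth} to $g_j$. We obtain a pair $(y',y'^*)$ with $y'^*\in\ri\partial g(y')$ and distance at most $\norm{h_j}^3$ from $(y_j,y_j^*)$, at which $\dd g$ is a quadratic form on $(\partial g(y')-y'^*)^\perp$, together with a vector $d'$ in this subspace satisfying
\[\dd g(y'|y'^*)(d')+c\norm{h_j}^{-4}\norm{(I-\Pi)d'}^2<c\norm{\Pi d'}^2/\norm{d_j}^2.\]
As $\dd g\geq0$, we have $\Pi d'\neq0$ and may normalize $d'$ so that $\Pi d'=d_j$. Then $\dd g(y'|y'^*)(d')<c$ and $\norm{d'-d_j}\leq\norm{h_j}^2$. Replacing $(y_j,y_j^*,d_j)$ by $(y',y'^*,d')$ in all such terms, and omitting the terms with infinite value, preserves admissibility and does not increase a finite lower limit in \eqref{EqBeta}.
\end{proof}

\begin{remark}
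In Example \ref{ExLac} with $\xb=\xba=0$ we have $\beta=-1$, although $\varco(g\circ F;0|0)=1$. Thus the second subderivative of $g$ describes the worst case over the class $[F]$, whereas the curvature term in \eqref{EqBound} describes the given mapping $F$.
\end{remark}

\end{document}
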